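\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}
\title[A short proof for the quantized distributed gradient descent]
{A short proof of the convergence estimates for the quantized distributed gradient descent with constant stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Choi and Lee: for smooth local costs with a strongly convex average, the quantized distributed gradient descent with constant stepsizes approaches a neighborhood of the optimizer at an exponential rate. We observe that their main estimate needs a proof only for small stepsizes, and that in this range the key inequality comes from the Pythagorean theorem applied at the new average. No contraction theorem for the gradient descent is used, and one computation covers both types of quantizers. The original statements require a few corrections, and we show by examples that none of them can be omitted.
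\end{abstract}

\maketitle

\section{Introduction}

Consider $N$ agents placed at the vertices of a graph $\mathcal G$, whose common task is
\begin{equation*}
\min_{x\in\R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x).
\end{equation*}
Agent $i$ has access to $f_i$ alone and talks only to its neighbors. The basic method for this problem is the distributed gradient descent \cite{NO,YLY}. For channels of limited capacity, the work \cite{RMHP} introduced the quantized version (QDGD)
\begin{equation}\label{QDGD}
x_i(k+1)=(1-\ep+\ep w_{ii})x_i(k)+\ep\sum_{j\neq i}w_{ij}Q(x_j(k))-\alpha\ep\nabla f_i(x_i(k)).
\end{equation}
Here $\alpha,\ep>0$ are stepsizes, $w_{ij}$ are weights, and the random map $Q$ belongs to one of two classes.

\smallskip
\noindent\textbf{(Type 1)} $\E[Q(x)]=x$ and $\E\|Q(x)-x\|^2\le\sigma^2$.

\noindent\textbf{(Type 2)} $\E[Q(x)]=x$ and $\E\|Q(x)-x\|^2\le\sigma^2\|x\|^2$.
\smallskip

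The work \cite{RMHP} analyzed \eqref{QDGD} for strongly convex local costs, and \cite{DMR} treated a projected version with decreasing stepsizes. Choi and Lee \cite{CL} allowed nonconvex local costs. For constant stepsizes they obtained explicit estimates which lead to
\begin{equation}\label{intro}
\E\|x_i(k)-x_*\|^2\le C_0\lambda^k+kC_1\lambda^{k-1}+C_2\alpha^2+C_3\sigma^2\ep+C_4\sigma^2\frac{\ep}{\alpha},
\end{equation}
where $x_*$ minimizes $f$ and $\lambda=\max\{1-\frac32\eta\alpha\ep,\,1-\frac12c\ep\}$, with $\eta$ and $c$ defined in Section~\ref{sec-2}.

The proof in \cite{CL}, like that of \cite{CK} for exact communication, compares the average of the states with an exact gradient step for $f$. It then invokes the contraction theorem for the gradient descent, which rests on the coercivity inequality for smooth strongly convex functions \cite[Lemma 3.11]{Bu}. The resulting bounds are squared, rebalanced, and worked out for each type of quantizer. We know of no other proof of the estimates of \cite{CL}. The closest short arguments are \cite{LM}, which treats communication noise for symmetric weights through the fixed point of the noiseless iteration, and \cite{RML}, which uses a $2\times2$ linear system in the noiseless case with convex local costs. Both rely on contraction estimates for gradient steps, derived there from a mean Hessian theorem.

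Our purpose is to prove the estimates of \cite{CL} directly from the definitions. We keep from \cite{CK,CL} the splitting of the error into an average part and a consensus part, and the idea of proving boundedness by induction. Three observations shorten the rest.
\begin{enumerate}
\item The convergence theorem assumes a bound $R$ on the error of the average. If the asserted limiting error exceeds $R$, there is nothing to prove. Otherwise the stepsizes are automatically small.
\item For such stepsizes we expand the old error around the \emph{new} average. The squared length of the step then has a favorable sign, and by the Pythagorean theorem it pays for moving the gradient to the new point. This replaces the contraction theorem.
\item Each new error is then at most a convex combination of the old error and a target value. Boundedness and convergence are both read off from this form, for the two quantizers at once.
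\end{enumerate}
Expanding around the new point is the classical device for the proximal point method \cite{Ro}, and the perturbed strong convexity inequality of \cite{KKM} moves a gradient between points in a similar way.

Section~\ref{sec-2} contains the statements and compares them with those printed in \cite{CL}, which need some corrections. The whole proof occupies Sections~\ref{sec-3} and~\ref{sec-4}. The examples of Section~\ref{sec-5} serve only to justify the corrections.

\section{Main Result}\label{sec-2}

We work under the assumptions of \cite{CL}. The factor $1/N$ in $f$ is the normalization used in the proofs and experiments of that paper.

\begin{ass}
Every gradient $\nabla f_i$ is $L$-Lipschitz on $\R^n$.
\end{ass}

\begin{ass}
The average $f$ is $\mu$-strongly convex for some $\mu>0$.
\end{ass}

\noindent Of Assumption 2 we use only the inequality
\begin{equation}\label{secant}
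\langle\nabla f(x),x-x_*\rangle\ge\mu\|x-x_*\|^2\qquad(x\in\R^n)
\end{equation}
and its consequence $\mu\le L$. Thus the results also hold for nonconvex $f$ satisfying \eqref{secant}.

\begin{ass}
$\mathcal G$ is a connected undirected graph, and for $i\ne j$ we have $w_{ij}>0$ exactly when $\{i,j\}$ is an edge.
\end{ass}

\begin{ass}
$W=(w_{ij})$ is nonnegative, its rows and columns sum to one, and at least one diagonal entry is positive.
\end{ass}

Let $\bx(k)$, $\bz(k)$, $\nabla F(\bx(k))$ and $\bx_*$ be the $N\times n$ matrices with $i$-th rows $x_i(k)$, $Q(x_i(k))$, $\nabla f_i(x_i(k))$ and $x_*$. Such matrices carry the Frobenius inner product. We write $\bar\bx=P\bx$, where $P=\frac1N\mathbf 1\mathbf 1^\top$ is the orthogonal projection onto constant vectors. With $h=\alpha\ep$, the algorithm reads
\begin{equation}\label{QDGD2}
\bx(k+1)=(1-\ep)\bx(k)+\ep W\bx(k)-h\nabla F(\bx(k))+\ep V\big(\bz(k)-\bx(k)\big).
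\end{equation}
The theorems of \cite{CL} concern $V=W$, while \eqref{QDGD} corresponds to $V=W-\operatorname{diag}(W)$. We allow either choice. The conditions on $Q$ are understood conditionally on $\bx(k)$, and no independence between agents is required. We assume $\E\|\bx(0)\|^2<\infty$, so that the errors
\begin{equation*}
A_k=\E\|\bar\bx(k)-\bx_*\|^2,\qquad B_k=\E\|\bx(k)-\bar\bx(k)\|^2
\end{equation*}
are finite. Let $\beta$ be the spectral norm of $W-P$, and put
\begin{gather*}
C=\frac{\|\nabla F(\bx_*)\|}{L},\qquad \eta=\frac{\mu L}{\mu+L},\qquad c=\frac{1-\beta}{2},\\
\rho=1-\frac{3\eta h}{2},\qquad \kappa=L+\frac{2L^2}{\eta}.
\end{gather*}
Note that $\eta\le\min\{\mu,L/2\}$. The quantizer enters only through the pair
\begin{equation*}
(s,\omega)=\begin{cases}(N\sigma^2,\ 0)&\text{for type 1},\\ (2\sigma^2\|\bx_*\|^2,\ \sigma^2)&\text{for type 2}.\end{cases}
\end{equation*}

\subsection{Theoretical estimates}
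The first result gives a range of stepsizes for which the errors stay bounded.

\begin{theorem}\label{thm-bdd}
Let Assumptions 1--4 hold. Put $q=5\eta/\kappa$ for type 1 and $q=\eta/\kappa$ for type 2. Suppose that
\begin{equation}\label{steps}
\ep\le1,\qquad 2\ep\omega\le\eta\alpha,\qquad \frac{3L^2\alpha^2}{c}+8\ep\omega\le\frac{qc}{4},
\end{equation}
and that $R>0$ satisfies
\begin{equation}\label{radius}
R\ge\max\Big\{\frac{4\ep s}{\eta\alpha},\ \frac{4}{qc}\Big[\frac{3L^2\alpha^2C^2}{c}+4\ep s\Big],\ A_0,\ \frac{4B_0}{q}\Big\}.
\end{equation}
Then $A_k\le R$ and $B_k\le qR/4$ for all $k\ge0$.
\end{theorem}

As in \cite{CL}, the convergence theorem takes boundedness as a hypothesis, so it is not confined to the range \eqref{steps}.

\begin{ass}
For some $R,q>0$ we have $A_k\le R$ and $B_k\le qR$ at every step $k\ge0$.
\end{ass}

For a given $R>0$ we define
\begin{equation}\label{levels}
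\begin{aligned}
r&=s+2\omega R, &\qquad D&=\frac{L^2\alpha^2}{c^2}(R+C^2)+\frac{\ep r}{c},\\
\gamma&=\frac{L^2\alpha^2}{c^2}+\frac{\ep\omega}{c}, & \Psi(b)&=\frac{2}{3\eta}\Big(\kappa b+\frac{\ep r}{\alpha}\Big).
\end{aligned}
\end{equation}
The number $D$ is the target value for $B_k$, and $\Psi(b)$ is the target value for $A_k$ when the consensus error equals $b$. Observe that $D\ge\gamma R$. The following is the main theorem.

\begin{theorem}\label{thm-main}
Let Assumptions 1--5 hold, and let $\ep\le1$ and $\alpha\ep\le\frac{2}{\mu+L}$. For both types of quantizers and all $k\ge0$,
\begin{equation}\label{main-A}
A_k\le\rho^kA_0+k\kappa h\rho^{k-1}B_0+\Psi(D).
\end{equation}
If $q\le9$ or $\gamma\le\frac32$, then also
\begin{equation}\label{main-B}
B_k\le\Big(1-\frac{c\ep}{2}\Big)^kB_0+6D.
\end{equation}
\end{theorem}

Since $\E\|x_i(k)-x_*\|^2\le A_k+B_k$, adding the two estimates gives \eqref{intro}.

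\subsection{Comparison with the original statements}\label{sec-compare}
Put $H=\frac{3L^2\alpha^2}{c}(R+C^2)+4\ep r$. The nondecaying terms in the bounds for $A_k$ and $B_k$ in \cite[Theorem 2.2]{CL} are
\begin{equation*}
\frac{\kappa H}{3\eta c}+\frac{2\ep r}{3\eta\alpha}\qquad\text{and}\qquad\frac{2H}{c},
\end{equation*}
except that for type 1 the first fraction has a further factor $2/c>1$. As $H\ge3cD$, our terms $\Psi(D)$ and $6D$ are no larger. Our decay factors are no larger either, since $\rho\le\lambda$. The values of $q$ in Theorem~\ref{thm-bdd} are those of \cite[Theorem 2.1]{CL}, whose hypotheses contain the last two conditions in \eqref{steps}. That theorem also assumes $\ep\le\alpha$ and $R\ge4s/\eta$, which give the first bound in \eqref{radius}.

Hence we recover both theorems of \cite{CL} with their constants, apart from three points at which the printed statements are false.
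\begin{enumerate}
\item[(a)] The second term of \eqref{main-A} is printed with $\kappa/4$ in place of $\kappa$. The constant proved in \cite[Lemma 3.3]{CL} is at least $\kappa$, but it is copied into \cite[(4.2)]{CL} as $\kappa/4$. The value $\kappa$ is asymptotically optimal (Example 1).
\item[(b)] The printed radius lacks the factor $C^2$ in the second entry of \eqref{radius} and the factor $4$ in the last. Neither can be dropped (Example 2).
\item[(c)] The condition $\ep\le1$ and the proviso before \eqref{main-B} are not printed, and neither can be dropped (Example 3). The proof in \cite{CL} uses both $\ep\le1$ and $\alpha\le c/L$, and for type 1 the latter means $\gamma\le1$. The proviso holds for the values of $q$ in Theorem~\ref{thm-bdd}, and it can always be arranged by enlarging $R$.
\end{enumerate}

\section{Sequential estimates}\label{sec-3}

In this section we bound $B_{k+1}$ and then $A_{k+1}$. We first prove a standard fact (compare \cite[Lemma 1]{PN}), which shows that $0<c\le\frac12$.

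\begin{lemma}\label{lem-W}
Under Assumptions 3 and 4, the spectral norm of $V$ is at most one, and $\beta<1$.
\end{lemma}

\begin{proof}
For $v\in\R^N$, convexity gives $\|Wv\|^2\le\sum_{i,j}w_{ij}v_j^2=\|v\|^2$. The first claim follows because $0\le V\le W$ entrywise. Equality forces $v_j=v_l$ whenever $w_{ij}w_{il}>0$ for some $i$. If positive diagonal entries are regarded as loops, $v$ then agrees at the ends of every walk of even length. Any two vertices are joined by such a walk, since a loop can be used to change the parity. So the inequality is strict for nonconstant $v$, and $W-P=W(I-P)$ has norm less than one.
\end{proof}

In the rest of this section we suppose that Assumptions 1--4 hold, that $\ep\le1$, and that $A_k\le R$ for one fixed $k$. We write $\bx=\bx(k)$ and denote the step without quantization by
\begin{equation*}
\by=(1-\ep)\bx+\ep W\bx-h\nabla F(\bx).
\end{equation*}
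Since $\E\|\bx\|^2=\E\|\bar\bx\|^2+B_k\le2\|\bx_*\|^2+2R+B_k$, both types of quantizers satisfy $\E\|\bz(k)-\bx\|^2\le r+\omega B_k$. The last term of \eqref{QDGD2} has mean zero given $\bx$, and $P$, $I-P$, $V$ have norm at most one. Therefore
\begin{equation}\label{noise}
\begin{split}
A_{k+1}&\le\E\|\bar\by-\bx_*\|^2+\ep^2(r+\omega B_k),\\
B_{k+1}&\le\E\|\by-\bar\by\|^2+\ep^2(r+\omega B_k).
\end{split}
\end{equation}

\begin{prop}\label{prop-B}
We have $B_{k+1}\le\big(1-(2-\gamma)c\ep\big)B_k+c\ep D$.
\end{prop}

\begin{proof}
From $\by-\bar\by=[(1-\ep)I+\ep(W-P)](\bx-\bar\bx)-h(I-P)\nabla F(\bx)$ we get
\begin{equation*}
\|\by-\bar\by\|\le(1-2c\ep)\|\bx-\bar\bx\|+2c\ep\cdot\frac{\alpha}{2c}\|\nabla F(\bx)\|.
\end{equation*}
The right side is a convex combination. Moreover $\|\nabla F(\bx)\|\le L(\|\bx-\bx_*\|+C)$, so $\E\|\nabla F(\bx)\|^2\le2L^2(R+B_k+C^2)$. By convexity of the square,
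\begin{equation*}
\E\|\by-\bar\by\|^2\le(1-2c\ep)B_k+\frac{\ep L^2\alpha^2}{c}(R+B_k+C^2).
\end{equation*}
Inserting this in \eqref{noise} gives the claim.
\end{proof}

\begin{prop}\label{prop-A}
If $\Psi(D)\le R$, then $\gamma\le1$, $0<1-c\ep\le\rho$, and
\begin{equation*}
A_{k+1}\le\rho A_k+(1-\rho)\Psi(B_k).
\end{equation*}
\end{prop}

\begin{proof}
As $D\ge\gamma R$ and $r\ge2\omega R$, the hypothesis gives $\kappa\gamma+2\ep\omega/\alpha\le\frac32\eta$. Since $\kappa\ge2L^2/\eta$, we obtain $L^2\alpha^2/c^2\le\gamma\le\eta^2/L^2\le1$, and hence
\begin{equation}\label{small}
L\alpha\le c,\qquad 2L^2h\le2c\eta\le\mu,\qquad \ep^2\omega\le Lh.
\end{equation}
The first of these, with $\frac32\eta\le L$, yields $\rho\ge1-c\ep>0$.

Let $\bu=\bar\by-\bx_*$ and $\bd=\bar\bx-\bar\by=hP\nabla F(\bx)$. Because $P\bu=\bu$,
\begin{equation}\label{expand}
\|\bar\bx-\bx_*\|^2=\|\bu+\bd\|^2=\|\bu\|^2+\|\bd\|^2+2h\langle\bu,\nabla F(\bx)\rangle.
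\end{equation}
The rows of $\bar\by$ are equal, so \eqref{secant} gives $\langle\bu,\nabla F(\bar\by)\rangle\ge\mu\|\bu\|^2$. Thus
\begin{equation*}
\langle\bu,\nabla F(\bx)\rangle\ge\mu\|\bu\|^2-L\|\bu\|\,\|\bx-\bar\by\|\ge\frac{3\mu}{4}\|\bu\|^2-\frac{L^2}{\mu}\|\bx-\bar\by\|^2.
\end{equation*}
By the Pythagorean theorem, $\|\bx-\bar\by\|^2=\|\bx-\bar\bx\|^2+\|\bd\|^2$. After substitution in \eqref{expand}, the coefficient of $\|\bd\|^2$ is $1-2L^2h/\mu\ge0$. Dropping this term leaves
\begin{equation*}
\Big(1+\frac{3\mu h}{2}\Big)\|\bu\|^2\le\|\bar\bx-\bx_*\|^2+\frac{2L^2h}{\mu}\|\bx-\bar\bx\|^2.
\end{equation*}
Since $Lh\le\frac12$, we have $\rho\,(1+\frac32\mu h)=1+\frac32\mu\eta h\,(\frac1L-\frac32h)\ge1$. Now \eqref{noise} and \eqref{small} give
\begin{equation*}
A_{k+1}\le\rho A_k+\Big(\frac{2L^2}{\mu}+L\Big)hB_k+\ep^2r\le\rho A_k+\kappa hB_k+\ep^2r,
\end{equation*}
and $\kappa hB_k+\ep^2r=(1-\rho)\Psi(B_k)$.
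\end{proof}

\section{Proofs of the main theorems}\label{sec-4}

Whenever $\Psi(D)\le R$ and $A_k\le R$, the two propositions bound the new errors by convex combinations:
\begin{equation}\label{convex}
B_{k+1}\le(1-c\ep)B_k+c\ep D,\qquad A_{k+1}\le\rho A_k+(1-\rho)\Psi(B_k).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-bdd}]
For both types, $\kappa q/4+2\ep\omega/\alpha\le5\eta/4$. Hence \eqref{steps} and \eqref{radius} give
\begin{gather*}
D=\Big(\frac{L^2\alpha^2}{c^2}+\frac{2\ep\omega}{c}\Big)R+\Big(\frac{L^2\alpha^2C^2}{c^2}+\frac{\ep s}{c}\Big)\le\frac{qR}{12}+\frac{qR}{12}\le\frac{qR}{4},\\
\Psi(D)\le\Psi\Big(\frac{qR}{4}\Big)\le\frac{2}{3\eta}\Big(\frac{5\eta R}{4}+\frac{\ep s}{\alpha}\Big)\le R.
\end{gather*}
By \eqref{convex}, the bounds $A_k\le R$ and $B_k\le qR/4$ pass from $k$ to $k+1$. They hold for $k=0$ by \eqref{radius}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
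We have $\rho>0$, because $\eta h\le2\mu L/(\mu+L)^2\le\frac12$. If $\Psi(D)>R$, then \eqref{main-A} follows from $A_k\le R$. Otherwise \eqref{convex} holds for all $k$. Its first inequality gives $B_k-D\le(1-c\ep)^kB_0\le\rho^kB_0$, and then the second gives
\begin{equation*}
A_{k+1}-\Psi(D)\le\rho\big(A_k-\Psi(D)\big)+\kappa h\rho^kB_0.
\end{equation*}
Dividing by $\rho^{k+1}$ and summing, we obtain \eqref{main-A}.

If $\gamma\le\frac32$, Proposition~\ref{prop-B} gives $B_{k+1}-2D\le(1-\frac{c\ep}{2})(B_k-2D)$, which implies \eqref{main-B}. If $\gamma>\frac32$ and $q\le9$, then $B_k\le9R\le6\gamma R\le6D$.
\end{proof}

\section{Examples}\label{sec-5}

We now justify (a)--(c) of Section~\ref{sec-compare}. Throughout, $N=2$, $n=1$ and
\begin{equation*}
V=W=\begin{pmatrix}1/4&3/4\\3/4&1/4\end{pmatrix},\qquad\text{so that}\quad c=\frac14.
\end{equation*}
At step $k$ both agents use $Q(x)=(1+\sigma\theta_k)x$, where the $\theta_k$ are independent uniform signs. This quantizer is of type 2, and for $\sigma=0$ it is of both types.

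\subsection{Example 1}
For $0<\mu<L$ we use the costs of \cite[Section 4.1]{CK}, centered at $x_*=\frac12$:
\begin{equation*}
f_1(x)=\frac L2(x-x_*)^2,\qquad f_2(x)=\frac{2\mu-L}{2}(x-x_*)^2.
\end{equation*}
Start from $\bx(0)=(\frac32-t,\frac32+t)^\top$. Then $C=0$, $A_0=2$, $B_0=2t^2$, and
\begin{equation}\label{one-step}
\frac{A_1}{A_0}=\Big(1+h\big[(L-\mu)t-\mu\big]\Big)^2+\frac94\ep^2\sigma^2.
\end{equation}
Take $\sigma=0$ and $\ep=1$, and let $\alpha\to0$. By Theorem~\ref{thm-bdd}, Assumption 5 holds with $R$ independent of $\alpha$. So the nondecaying terms, here and in \cite{CL}, are $O(\alpha^2)$. If the bound for $A_1$ holds with $\kappa'$ in place of $\kappa$ in its second term, then comparing terms of order $\alpha$ gives
\begin{equation*}
2(L-\mu)t-2\mu\le-\tfrac32\eta+\kappa't^2.
\end{equation*}
The choice $t=(2\mu-\frac32\eta)/(L-\mu)$ yields $\kappa'\ge(L-\mu)^2/(2\mu-\frac32\eta)$. The ratio of this lower bound to $\kappa$ tends to $1$ as $\mu/L\to0$. For $L=10$ and $\mu=1$ the bound exceeds $127$, whereas $\kappa/4=57.5$.

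\subsection{Example 2}
Keep these costs and this starting point, with $L=10$ and $\mu=1$. Then $q=5/253$ for type 1 and $q=1/253$ for type 2. Take $\sigma=0$ in the first case and $\sigma^2=\eta/2=5/11$ in the second. Let $t=\sqrt q$, and let $\ep=\alpha$ be small. The hypotheses of \cite[Theorem 2.1]{CL} hold, and its radius, with $(\alpha_0,\ep_0)=(\alpha,\ep)$, is $R=A_0=2$. But in both cases \eqref{one-step} gives
\begin{equation*}
\frac{A_1}{R}\ge1+h\Big(18\sqrt q-2+\frac94\sigma^2\Big)>1.
\end{equation*}
Thus the last entry of \eqref{radius} cannot be lowered to $B_0/q$.

Next take $f_1(x)=\frac12(x-m)^2$, $f_2(x)=\frac12(x+m)^2$, $\sigma=0$ and $\bx(0)=0$. Then $B_1=2h^2m^2$ is unbounded in $m$, while the radius without the factor $C^2$ does not depend on $m$.

\subsection{Example 3}
Let $f_1(x)=f_2(x)=\frac L2x^2$ and $\bx(0)=(1,-1)^\top$. Then $\mu=L$, $C=0$, $A_k=0$, and
\begin{equation*}
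B_{k+1}=\Big[\Big(1-\frac{3\ep}{2}-Lh\Big)^2+\frac{\ep^2\sigma^2}{4}\Big]B_k.
\end{equation*}
For $\ep=\alpha=2$, $\sigma=0$ and small $L$, the hypotheses of \cite[Theorem 2.1]{CL} hold, yet $B_k\to\infty$. So Theorem~\ref{thm-bdd} needs a bound such as $\ep\le1$.

For $L=1$, each of the choices
\begin{equation*}
(\ep,\alpha,\sigma^2)=\big(\tfrac87,\tfrac14,0\big),\qquad\big(1,\tfrac12,0\big),\qquad\big(1,\tfrac14,\tfrac74\big)
\end{equation*}
satisfies $\alpha\ep\le\frac{2}{\mu+L}$ and gives $B_k=2$ for all $k$. Assumption 5 then holds for every $R>0$ with $q=2/R$. Letting $k\to\infty$ and then $R\to0$ contradicts \eqref{main-B}, as well as its counterpart in \cite{CL}. The first choice has $\gamma=1$ and shows that $\ep\le1$ cannot be dropped from Theorem~\ref{thm-main}. The second shows that the proviso before \eqref{main-B} cannot be dropped. The third shows that for type 2 it cannot be replaced by $\alpha\le c/L$.

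\begin{thebibliography}{99}

\bibitem{Bu} S. Bubeck, Convex optimization: algorithms and complexity. Found. Trends Mach. Learn. 8 (2015), 231--357.

\bibitem{CK} W. Choi, J. Kim, On the convergence of decentralized gradient descent with diminishing stepsize, revisited. arXiv:2203.09079.

\bibitem{CL} W. Choi, M.-S. Lee, Convergence property of the quantized distributed gradient descent with constant stepsizes and an effective strategy for the stepsize selection. arXiv:2306.17481.

\bibitem{DMR} T. T. Doan, S. T. Maguluri, J. Romberg, Distributed stochastic approximation for solving network optimization problems under random quantization. arXiv:1810.11568.

\bibitem{KKM} S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, A. T. Suresh, SCAFFOLD: stochastic controlled averaging for federated learning. Proc. 37th International Conference on Machine Learning, 2020.

\bibitem{LM} E. G. Larsson, N. Michelusi, Unified analysis of decentralized gradient descent: a contraction mapping framework. IEEE Open J. Signal Process. (2025), arXiv:2503.14353.

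\bibitem{NO} A. Nedi\'c, A. Ozdaglar, Distributed subgradient methods for multi-agent optimization. IEEE Trans. Automat. Control 54 (2009), 48--61.

\bibitem{PN} S. Pu, A. Nedi\'c, Distributed stochastic gradient tracking methods. Math. Program. 187 (2021), 409--457.

\bibitem{RMHP} A. Reisizadeh, A. Mokhtari, H. Hassani, R. Pedarsani, An exact quantized decentralized gradient descent algorithm. IEEE Trans. Signal Process. 67 (2019), 4934--4947.

\bibitem{RML} S. Ren, N. Michelusi, E. G. Larsson, Budget-constrained multi-consensus decentralized gradient descent. arXiv:2610.08508.

\bibitem{Ro} R. T. Rockafellar, Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14 (1976), 877--898.

\bibitem{YLY} K. Yuan, Q. Ling, W. Yin, On the convergence of decentralized gradient descent. SIAM J. Optim. 26 (2016), 1835--1854.

\end{thebibliography}

\end{document}
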